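\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Cost minimization of a series-parallel system in time polynomial in its smallest box certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many exact methods for redundancy allocation cover the set of designs with boxes and discard each box by a lower bound. We ask whether one algorithm can compete, on every instance, with the best such cover. Consider a series-parallel system with multiple component choices, $n$ subsystems and $S$ subsystem configurations. Suppose that $T$ boxes suffice when the Lagrangian bound is used, and that no optimal design meets the reliability level with equality. We give a walk back procedure which, without knowing those boxes, finds an optimal design after computing $O(n^3ST^2)$ bounds. We also obtain a polynomial guarantee with any fixed number of additional resource constraints, in terms of covers that resolve ties with the optimum.
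\end{abstract}

\section{Introduction}
A series-parallel system works as long as every subsystem keeps a working component. Choosing the cheapest set of redundant components that reaches a prescribed reliability is NP-hard \cite{chern}. Apart from dynamic programming and reformulations as knapsack problems \cite{caserta}, two kinds of exact method have been applied to it:
\begin{itemize}
\item cut the set of designs into boxes, and discard them by means of lower bounds \cite{djerdjour,ruan}, or
\item start from the optimum of a relaxation, and walk back along a test set until the best reliable design is reached \cite{tayur,castro}.
\end{itemize}
Castro, Gago, Hartillo, Puerto and Ucha \cite{castro} found a closed form for the test set. They evaluated the resulting walk by comparing its nodes with the iterations of the box scheme of Ruan and Sun \cite{ruan} on random instances.

In this paper we study the strongest form of that comparison. \emph{Is there a walk back procedure that is never much worse than any box scheme, on any instance?} We measure an instance by the least number $T$ of discardable boxes that cover all its designs. The boxes may overlap, they may be chosen with full knowledge of the solution, and they need not be the leaves of a tree. The walk of \cite{castro} does not have this property, since it may need $2^{n-1}$ nodes when $T\le 2$.

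Most published results on competing with the best branch and bound tree are negative. Strong branching can be exponentially worse than the best tree \cite{dey}, and a change in the tie-breaking of a branching rule can have an exponential effect \cite{cheng}. Small trees for general binary programs are hard to find \cite{glaeser}. On the positive side, Kolpakov and Posypkin \cite{kolpakov} showed that branching by decreasing weight is optimal for subset sum. The recursive search of Ehrenfeucht and Haussler \cite{eh}, see also \cite{beame}, competes with a tree of $T$ leaves on $N$ binary variables in $N^{O(\log T)}$ steps. We know of no better published guarantee of this kind when there are multiple choices. The recent algorithms for the multiple-choice knapsack problem, such as \cite{pawlewicz}, are measured instead by the magnitude of the coefficients.

We answer the question affirmatively. First, we show that a cover by $T$ boxes determines at most $T^2$ ways of sharing the budget among the subsystems, and that every box which cannot be discarded is close to one of them. Then we convexify the subsystems one step at a time, and walk back by undoing these steps. Only $O(n^2T^2)$ boxes survive at each step, for arbitrary real costs.

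With additional constraints, such as weight or volume, the budget is no longer the only direction that matters. We give a second algorithm, which learns the relevant directions from the designs it generates. It is polynomial in the size of the cover for any fixed number of constraints.

The paper is arranged as follows. Section \ref{sec:model} fixes the model, and Section \ref{sec:review} recalls the Lagrangian bound and defines $T$. In Section \ref{sec:centers} we locate the boxes that cannot be discarded. Section \ref{sec:walk} contains the walk back procedure and its analysis. Additional constraints are treated in Section \ref{sec:more}. Section \ref{sec:compare} compares the two walks, and Section \ref{sec:conclusion} concludes.

\section{General model}\label{sec:model}
We use the following notation.
\begin{itemize}
\item $n$: number of subsystems.
\item $c_{ij}>0$, $r_{ij}\in(0,1)$, $u_{ij}$: cost, reliability and maximum number of copies of the $j$-th type of component in subsystem $i$.
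\item $X_i$: the \emph{configurations} of subsystem $i$, that is, the nonzero integer vectors $x_i=(x_{ij})_j$ with $0\le x_{ij}\le u_{ij}$.
\item $X=X_1\times\cdots\times X_n$: the \emph{designs}.
\item $S=|X_1|+\cdots+|X_n|$: total number of configurations.
\item $c_i(x_i)=\sum_j c_{ij}x_{ij}$ and $v_i(x_i)=\log\bigl(1-\prod_j(1-r_{ij})^{x_{ij}}\bigr)$: \emph{cost} and \emph{value} of a configuration.
\item $R_0\in(0,1)$: required reliability. We put $V=\log R_0$.
\end{itemize}
The problem of \cite{castro} reads
$$
(RP)\qquad \min\ c(x)=\sum_{i=1}^n c_i(x_i)\quad\text{s. t.}\quad v(x)=\sum_{i=1}^n v_i(x_i)\ge V,\quad x\in X .
$$
A design is \emph{reliable} if $v(x)\ge V$, and $c^*$ is the optimal cost. We make two assumptions.
\begin{itemize}
\item[(A1)] The problem is feasible, and the sets $X_i$ are listed explicitly. With $k$ types per subsystem and bounds $u$ we have $S<n(u+1)^k$. In the experiments of \cite{castro}, $u=4$ and $k\le5$.
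\item[(A2)] No optimal design has reliability exactly $R_0$.
\end{itemize}
Assumption (A2) can be enforced by lowering $R_0$ slightly. This does not change the reliable designs, although $T$ then refers to the new level.

Sections \ref{sec:centers} and \ref{sec:walk} use no property of the functions $c_i$ and $v_i$, so they apply to every multiple-choice knapsack problem. In that generality some hypothesis like (A2) is needed unless $\mathrm P=\mathrm{NP}$. Indeed, a solvable subset sum instance, where $v=c$ and $V=c^*$, has $T=1$.

\section{A review on boxes and Lagrangian bounds}\label{sec:review}

\subsection{Boxes}
A \emph{box} is a product $B=B_1\times\cdots\times B_n$ of arbitrary nonempty sets $B_i\subseteq X_i$. A \emph{mixture} on $B$ is a tuple $\mu=(\mu_1,\ldots,\mu_n)$ of probability distributions on the $B_i$. Its cost is $\sum_i\mathbb E_{\mu_i}c_i$ and its value is $\sum_i\mathbb E_{\mu_i}v_i$. The \emph{Lagrangian bound} $\lb(B)$ is the least cost of a mixture on $B$ of value at least $V$, and it is $+\infty$ if there is none.

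This is the linear relaxation of a multiple-choice knapsack problem, and it is solved with $O(S\log S)$ arithmetic operations \cite{sinha}. We need three elementary facts.
\begin{itemize}
\item[(F1)] For every mixture on $B$ there is another, of no greater cost and no smaller value, in which at most one $\mu_i$ is not a point mass. It suffices to take an optimal basic solution.
\item[(F2)] If $\lb(B)\ge c^*$, there are $a,b\ge0$, not both zero, such that $a(c(x)-c^*)+b(V-v(x))\ge0$ on $B$. This is linear programming duality, with $a=0$ when the bound is infinite.
\item[(F3)] In a product of $n$ finite sets, the complement of $m$ given words is a union of at most $nm+1$ products. To see this, classify the other words by the longest prefix that they share with a given word.
\end{itemize}

\subsection{Certificates}
A \emph{certificate} is a family of boxes that covers $X$ and whose members satisfy $\lb(B)\ge c^*$. We denote by $T$ the least size of a certificate.

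Consider any method that divides $X$ into boxes, and abandons a box when a lower bound not exceeding $\lb$ reaches the cost of a known reliable design. The abandoned boxes form a certificate, so there are at least $T$ of them. This covers Lagrangian bounds and their relaxations. It covers the continuous relaxation, because $v_i$ is concave in $x_i$. It also covers the removal of boxes whose designs are all unreliable or all too expensive. It does not cover dominance between partial designs, or cutting planes that link different subsystems.

\section{Locating the boxes that cannot be discarded}\label{sec:centers}
A bound smaller than $c^*$ is attained between two neighbouring designs. Each of them lies in a box of the certificate, and almost minimizes the linear function that (F2) provides for that box. Eliminating the value between these two functions determines, approximately, how much is spent on each subsystem.

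\begin{lemma}\label{lem:centers}
There is a set $W\subset\mathbb R^n$ with $|W|\le T^2$ and the following property. Let $y,z$ be designs that differ only in subsystem $j$, and suppose that a mixture of them has value at least $V$ and cost less than $c^*$. Then there are $w\in W$ and $e\in\mathbb R^n$, with each $e_i$ between $c_i(y_i)$ and $c_i(z_i)$, such that
$$
\|e-w\|_1<|c(z)-c(y)|.
$$
\end{lemma}

\begin{proof}
One of the two designs, say $z$, is reliable, so $c(z)\ge c^*$. Then $c(y)<c^*$, so $y$ is not reliable. Put
$$
p=c^*-c(y),\quad q=V-v(y),\quad p'=c(z)-c^*,\quad q'=v(z)-V .
$$
The weight $t$ of $z$ in the mixture satisfies $0<t<1$, $(1-t)q\le tq'$ and $tp'<(1-t)p$. Hence $p,q,q'>0$, $p'\ge0$ and $qp'<pq'$.

Fix a certificate of size $T$, and a pair of multipliers (F2) for each of its boxes. Let $C\ni y$ and $C'\ni z$ be boxes of the certificate. The multiplier $b$ of $C$ is positive because $p>0$, and the multiplier $a$ of $C'$ is positive because $q'>0$. After scaling we obtain $\sigma,\lambda\ge0$, depending only on $C$ and on $C'$ respectively, such that
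$$
\alpha=\sigma(c-c^*)+(V-v)\ge0\ \text{ on }C,\qquad
\beta=(c-c^*)+\lambda(V-v)\ge0\ \text{ on }C'.
$$
In particular $\sigma p\le q$ and $\lambda q'\le p'$. Together with $qp'<pq'$, this gives
\begin{equation}\label{eq:cross}
\lambda q<p,\qquad \sigma p'<q',\qquad \kappa:=1-\sigma\lambda>0 .
\end{equation}
Therefore
\begin{equation}\label{eq:small}
\lambda\alpha(y)=\lambda q-\sigma\lambda p<\kappa p,\qquad \beta(z)=p'-\lambda q'\le\kappa p'.
\end{equation}

Up to constants, $\alpha$ and $\beta$ are the sums of the functions $\alpha_i=\sigma c_i-v_i$ and $\beta_i=c_i-\lambda v_i$. These satisfy $\beta_i-\lambda\alpha_i=\kappa c_i$. Define
$$
\kappa w_i=\min_{C'_i}\beta_i-\lambda\min_{C_i}\alpha_i,\qquad
\kappa e_i=\beta_i(z_i)-\lambda\alpha_i(y_i).
$$
The point $w$ depends only on the pair $(C,C')$, and we let $W$ be the set of points so obtained. Since $C$ and $C'$ are products, (\ref{eq:small}) yields
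$$
\kappa\|e-w\|_1\le\bigl(\beta(z)-\min_{C'}\beta\bigr)+\lambda\bigl(\alpha(y)-\min_C\alpha\bigr)<\kappa(p+p'),
$$
and $p+p'=c(z)-c(y)$.

For $i\ne j$ we have $e_i=c_i(y_i)$. Finally, (\ref{eq:cross}) says that $\beta(y)<0$ and $\alpha(z)<0$, so
$$
\kappa\bigl(e_j-c_j(y_j)\bigr)=\beta(z)-\beta(y)\ge0,\qquad
\kappa\bigl(c_j(z_j)-e_j\bigr)=\lambda\bigl(\alpha(y)-\alpha(z)\bigr)\ge0 .\qedhere
$$
\end{proof}

\section{A walk back procedure over boxes}\label{sec:walk}
Lemma \ref{lem:centers} is useful when the cost steps inside a box are comparable with the distances between different boxes. Bisecting cost ranges does not achieve this, since $2^n$ adjacent boxes can touch one point of $W$. The following construction does.

\subsection{Gradual convexification}
We draw a configuration as the point $(c_i,v_i)$ of the plane. After removing dominated and repeated points, each subsystem is a chain along which cost and value increase strictly. Some optimal design $x^*$ survives.

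Two consecutive points of a chain form a \emph{link}, whose \emph{length} is their difference in cost. A link is either open or closed, and a \emph{group} is a maximal set of points connected by closed links. At stage $0$ all links are open, so all groups are single points.

To pass from stage $t$ to stage $t+1$, take a shortest open link among all the subsystems. Let $D_t$ be its length and $i(t)$ its subsystem.
\begin{enumerate}
\item If closing the link produces a concave group, that is, one with nonincreasing slopes, we close it.
\item Otherwise concavity fails at an end of the link. Write the link as $oo'$, where $o'$ is such an end, and let $o''$ be the neighbour of $o'$ in its group. Then $o'$ lies below the segment $oo''$. We delete $o'$ and leave $oo''$ as an open link.
\end{enumerate}
An open link created in the second case is called a \emph{chord}.

Each step either reduces the number of open links, or keeps that number and deletes a point. So the process ends at a stage $t^*\le2S$, with one group per subsystem. A new chord has length $D_t$ plus the length of a closed link. By induction, $D_t$ is nondecreasing, all groups are concave, and at each stage $t<t^*$ the lengths satisfy
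\begin{equation}\label{eq:lengths}
\text{closed links}\le D_t,\qquad \text{open links}\ge D_t,\qquad \text{chords}\le2D_t .
\end{equation}

A \emph{cell} is a group or a chord, a chord being regarded as the set of its two ends. Step $t$ destroys at most three cells: the link, if it is a chord, and the groups at its ends. A \emph{$t$-box} is a box whose sides are cells of stage $t$, \emph{at most one of them a chord}. There is a single $t^*$-box.

\subsection{The walk}
Let $i=i(t)$. A $t$-box $B$ is a \emph{child} of a $(t+1)$-box $B'$ if
\begin{itemize}
\item $B_i=B'_i$, or $B_i$ is a cell destroyed in step $t$, and
\item $B_j=B'_j$ for all $j\ne i$, with at most one exception, in which $B_j$ is a chord with an end in the group $B'_j$.
\end{itemize}
A box has at most $4(2n-1)$ children. We call a $t$-box \emph{solved} if its cheapest design, which is unique, is reliable. Its bound is then the cost of that design.

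\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{the lists $X_i$, the functions $c_i,v_i$, the level $V$}
\KwResult{an optimal design}
Compute the stages $0,\ldots,t^*$\;
$\mathcal Q=\{\text{the $t^*$-box}\}$\;
\While{true}{
Remove from $\mathcal Q$ a box $B$ of least bound, preferring solved boxes in a tie\;
\lIf{$B$ is solved}{\Return the cheapest design of $B$}
Add to $\mathcal Q$ the children of $B$ not generated before at their stage\;
}
\caption{Walk back over boxes}\label{alg:walk}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Under (A1) and (A2), Algorithm \ref{alg:walk} returns an optimal design of $(RP)$ after computing $O(n^3ST^2)$ Lagrangian bounds. It uses $O(n^3S^2T^2\log S)$ arithmetic operations and comparisons on the given costs and values.
\end{theorem}

\begin{proof}
Call a box \emph{good} if it carries a mixture of cost at most $c^*$ and value at least $v(x^*)$. We proceed in three steps.
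\begin{enumerate}
\item \emph{Every good $t$-box $B$ with $t<t^*$ is a child of a good $(t+1)$-box.}

Let $i=i(t)$. If $B_i$ is not destroyed, we keep $B$. If it is destroyed by closing a link, we replace it by the new group, which contains it.

Suppose that it is destroyed by deleting $o'$. Then $B_i$ is the group $G$ of $o'$, or the chord $oo'$. The group $G$ is concave and $o'$ lies below $oo''$. Hence the mean of $\mu_i$ lies on or below the polygonal line formed by $oo''$ and $G\setminus\{o'\}$. So $\mu_i$ can be replaced by a distribution on the chord $oo''$ or on the group $G\setminus\{o'\}$, with the same cost and no smaller value.

The resulting good box is a $(t+1)$-box unless it has two chords. In that case (F1) gives a mixture, with no greater cost and no smaller value, that uses only one end of one of the chords. We replace that chord by the group containing that end. In every case $B$ is a child of the box obtained.

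\item \emph{The output is optimal, and every unsolved box removed from $\mathcal Q$ has bound less than $c^*$.}

By the first step there are good $t$-boxes $B^0=\{x^*\},B^1,\ldots,B^{t^*}$, each a child of the next. Their bounds are at most $c^*$.

Suppose that $B^t$ is unsolved, and let $y$ be its cheapest design. The mixture that makes $B^t$ good is not concentrated on $y$, so $c(y)<c^*$. Its value exceeds $V$ by (A2). Moving a small part of its mass to $y$ shows that $\lb(B^t)<c^*$.

As $B^0$ is solved, the generated box $B^t$ with least $t$ remains in $\mathcal Q$ until the last iteration. By the selection rule, an unsolved box is removed only if its bound is less than $c^*$. A solved box is removed only if its bound is at most $c^*$.

\item \emph{For $t<t^*$, there are $O(n^2T^2)$ $t$-boxes $B$ with $\lb(B)<c^*$.}

By (F1) and the concavity of the cells, $\lb(B)$ is attained by mixing two designs that differ along one closed link or one chord. Lemma \ref{lem:centers} and (\ref{eq:lengths}) give $w\in W$ and a point $e$, with $e_i$ in the cost interval spanned by $B_i$, such that $\|e-w\|_1<2D_t$.

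Number the groups of subsystem $i$ consecutively. Let $\pi_i:\mathbb R\to\mathbb R$ equal $g$ on the cost interval of the $g$-th group, be linear along the open links, and be constant beyond the ends of the chain. By (\ref{eq:lengths}), $\pi_i$ is $1/D_t$-Lipschitz. With $\omega_i=\pi_i(w_i)$ we get
$$
\sum_i|\pi_i(e_i)-\omega_i|<2 .
$$
Fix $w$. If $B_i$ is the chord between groups $g$ and $g+1$, then $\omega_i-3<g<\omega_i+2$. So the chord, or its absence, can be chosen in at most $5n+1$ ways. The numbers $g_i$ of the groups in the other subsystems satisfy $\sum|g_i-\omega_i|<2$, and it remains to show that this inequality has $O(n)$ integer solutions.

After integer translations and reflections we may assume $0\le\omega_i\le1/2$. Then
$$
|g_i-\omega_i|\ge\omega_i+|g_i|(1-2\omega_i).
$$
Put $s=\sum\omega_i$, which is less than $2$ if there is any solution. At most three coordinates have $\omega_i>s/4$, and each of them admits at most four values. If $\sum|g_i|\ge2$ over the other coordinates, the distance is at least $s+2(1-s/2)=2$. Hence there are at most $64(2n+1)$ solutions.
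\end{enumerate}
Thus $O(n^2ST^2)$ boxes are removed, and each has $O(n)$ children. There are $2^{O(S)}$ boxes over all the stages, so a heap and a trie handle each generated box in $O(S)$ operations. Its bound takes $O(S\log S)$ operations.
\end{proof}

The algorithm uses neither $T$ nor $W$. The recursive search of \cite{eh} competes only with trees, and its exponent grows with $\log T$. Theorem \ref{thm:walk} has exponent $2$ and competes with arbitrary covers.

\section{The problem with additional resource constraints}\label{sec:more}
Fix $d\ge2$. Let $(RP_d)$ be $(RP)$ with $d-2$ more constraints of the form $\sum_i g_i(x_i)\le g_0$, where the $g_i$ are arbitrary functions on $X_i$. In this section the costs, the reliabilities, $R_0$ and the new data are rational. Assumptions (A1) and (A2) refer to $(RP_d)$, and the mixtures that define $\lb$ must also satisfy the new constraints in expectation.

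Finding any feasible design is now NP-hard when $d\ge3$, so ties with the optimum need more care. Let $T^+$ be the least size of a cover of $X$ by boxes that either have $\lb>c^*$ or consist of optimal designs. A box scheme that lists all the optimal designs produces such a cover.

Without ties, $T^+\le(n+1)T$. Precisely, suppose that in a smallest certificate every box with bound $c^*$ has a unique optimal mixture, and that this mixture is a design $x$. Such a box is covered by $\{x\}$ and the boxes obtained by deleting $x_i$ from the $i$-th side, and the latter have $\lb>c^*$.

\subsection{Frames}
We first consider a system of $d$ inequalities with integer data,
\begin{equation}\label{eq:system}
a(x)=\sum_{i=1}^n a_i(x_i)\le b,\qquad a_i:X_i\to\mathbb Z^d,\quad b\in\mathbb Z^d,
\end{equation}
whose entries have absolute value at most $A\ge2$. A design satisfying it is a \emph{solution}, and a mixture satisfying it in expectation is a \emph{mixed solution}. A box without mixed solutions is \emph{void}. A design $x\in B$ is a \emph{rounding in $B$} if some mixed solution on $B$ is concentrated on $x_i$ in all but at most $d$ subsystems.

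Consider the unit vectors and the differences $a_i(o)-a_i(o')$ with $o,o'\in X_i$. Let $H$ consist of the cofactor vectors, with both signs, of all linearly independent $(d-1)$-tuples of them. It contains the unit vectors, it has $S^{O(d)}$ elements, and their entries are bounded by $U=d!\,(2A)^d$. Every void box $C$ has a vector $h_C\in H$ with
\begin{equation}\label{eq:sep}
h_C\ge0,\qquad h_C\cdot(a(x)-b)\ge1\quad\text{for all }x\in C .
\end{equation}
Indeed, $b$ violates a facet inequality of $\sum_i\operatorname{conv}a_i(C_i)+\mathbb R^d_+$. That facet is a sum of faces of the summands, so its inner normal has a positive multiple in $H$. The violation is then a positive integer.

Put $Z=d\cdot d!\,(16d^2UA)^d$ and
$$
F=\{2^sh:\ h\in H,\ s\in\mathbb Z,\ 1/Z\le2^s\le4d^2\}.
$$
A \emph{frame} is a tuple $f_1,\ldots,f_d\in F$ with $|\det(f_1,\ldots,f_d)|\ge(4A)^{-d}$. Given a frame, $\|f\|$ is the sum of the absolute values of the coordinates of $f$ in that basis. By Cramer's rule, $\|h\|\le Z$ for all $h\in H$. A box $B$ \emph{fits} the frame if $|f_r\cdot(a_i(o)-a_i(o'))|\le2$ for all $r$, all $i$ and all $o,o'\in B_i$. In that case every function $f\cdot a_i$ varies by at most $2\|f\|$ on $B_i$.

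For designs $x,y$ we write
$$
\dist_f^{\theta}(x,y)=\#\{i:\ |f\cdot(a_i(x_i)-a_i(y_i))|>\theta\},
$$
and we fix the constants $\eta=1/15$ and $K=120d^2$.

\subsection{Avoiding known designs}

\begin{lemma}\label{lem:avoid}
Let a box $B$ fit a frame, and let $m$ pairs $(f,y)$ be given, with $f\in F$, $\|f\|\le2d$ and $y\in X$. There is a procedure, polynomial in $S$, $\log A$ and $m$, that either fails or returns a rounding $x$ in $B$ with $\dist_f^{\eta}(x,y)>K$ for all the pairs. It does not fail if $B$ contains a solution $z$ with $\dist_f^{1}(z,y)>K$ for all the pairs.
\end{lemma}

\begin{proof}
We identify a pair with the tuple $\varphi$ of functions $\varphi_i(o)=f\cdot(a_i(o)-a_i(y_i))$ on the sets $B_i$. A configuration $o\in B_i$ is \emph{near} $\varphi$ if $|\varphi_i(o)|\le\eta$. Let $\rho(\varphi,x)$ be the number of subsystems in which $x_i$ is not near $\varphi$. The goal is $\rho(\varphi,x)>K$ for all $\varphi$. Put
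$$
L=2(K+d+1)+2(d+1)\lceil\log_2(3m+3)\rceil .
$$
The pairs with $\rho(\varphi,z)<L$ will be avoided by enumeration, and the others by linear programming.

\begin{enumerate}
\item \emph{Classes.} Using a grid on the coordinates of $f$, divide the pairs into a number of classes that depends only on $d$, so that $\|f-f'\|\le\eta$ within a class. For $\varphi,\psi$ in the same class, $\varphi_i-\psi_i$ varies by at most $2\eta$ on $B_i$. So we can fix numbers $t_i$ with
$$
|\varphi_i-\psi_i-t_i|\le\eta\quad\text{on }B_i .
$$
Call $i$ \emph{shifted} if $|t_i|>3\eta$, and call $\psi$ a \emph{neighbour} of $\varphi$ if at most $2L$ indices are shifted. At a shifted index no configuration is near both $\varphi$ and $\psi$. Hence, if $\rho(\varphi,z)<L$, every $\psi$ in the class that is not a neighbour has $\rho(\psi,z)>L$.

\item \emph{Avoiding the neighbours of $\varphi$.} Give $o\in B_i$ the label $\lfloor\varphi_i(o)/(12\eta)+1/2\rfloor$, so that each design in $B$ has a word of $n$ labels. Let $E_\varphi$ be the set of words of the designs $x\in B$ with $\rho(\psi,x)\le K$ for some neighbour $\psi$.

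A configuration near $\psi$ has $|\varphi_i(o)-t_i|\le2\eta$. Its label is therefore $0$ if $i$ is not shifted, and one of at most two values if $i$ is shifted. To list $E_\varphi$, choose $\psi$, choose configurations in at most $K$ subsystems, and in each other subsystem choose the label of a configuration near $\psi$. There are at most $m(S+1)^K4^L$ choices, which is polynomial.

The word of $z$ is not in $E_\varphi$. Otherwise, for some neighbour $\psi$ and all but $K$ indices, $z_i$ would have the same label as a configuration near $\psi$. At these indices $|\psi_i(z_i)|\le12\eta+2\eta+\eta=1$, against the hypothesis on $z$.

By (F3), the designs of $B$ whose words are outside $E_\varphi$ form a union of at most $n|E_\varphi|+1$ boxes. One of them contains $z$. On each of them $\rho(\psi,\cdot)>K$ for every neighbour $\psi$.

\item \emph{The linear programs.} For each class we choose either nothing, or a member $\varphi$ together with one of the boxes of the second step. We try all these choices, which are polynomially many. Let $B'$ be the intersection of $B$ with the chosen boxes. Call a pair \emph{remaining} if it is not a neighbour of a chosen member. By linear programming we look for a mixed solution $\mu$ on $B'$ such that
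$$
\sum_i\mu_i\bigl(|\psi_i|>\eta\bigr)\ge L\quad\text{for every remaining }\psi .
$$
The procedure fails if no choice gives one.

If $z$ exists, choose in each class a member with $\rho(\varphi,z)<L$ whenever there is one, and a box containing $z$. By the first step, the point mass at $z$ is feasible for this choice.

\item \emph{Rounding.} Given $\mu$, consider
$$
\Phi(\mu)=\sum_{\psi\text{ remaining}}\ \prod_{i=1}^n\Bigl(1-\tfrac12\mu_i\bigl(|\psi_i|>\eta\bigr)\Bigr)^{1/(d+1)} .
$$
Initially $\Phi\le m\,2^{-L/(2d+2)}$. Suppose that $d+1$ of the $\mu_i$ are not point masses, and take two points $o_i,o_i'$ in the support of each. The $d+1$ vectors $a_i(o_i)-a_i(o'_i)$ are linearly dependent. Shifting mass according to a dependence gives a segment of mixed solutions through $\mu$, and the total support is smaller at both ends.

Along this segment each term of $\Phi$ is a constant times the geometric mean of $d+1$ positive affine functions. So $\Phi$ is concave, and it is no larger at one of the ends. Evaluating $\Phi$ approximately, we move to an end where it has grown by a factor of at most $1+1/S$. The dependence can be taken integral and of polynomial length, and a move multiplies the common denominator of $\mu$ by one of its coefficients. Thus all numbers keep polynomial length.

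After at most $S$ moves, at most $d$ of the $\mu_i$ are not point masses. Take any $x$ in the support of $\mu$; it is a rounding in $B$. For a remaining $\psi$, the corresponding term of $\Phi$ gives
$$
2^{-(\rho(\psi,x)+d)/(d+1)}\le3m\,2^{-L/(2d+2)} .
$$
Hence $\rho(\psi,x)\ge L/2-d-(d+1)\log_2(3m)>K$. For the other pairs $\rho(\psi,x)>K$ because $x\in B'$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The algorithm}
We keep a list $\Lambda$ of designs. A \emph{trial} consists of a frame $f_1,\ldots,f_d$, designs $y^1,\ldots,y^d\in\Lambda$, and prescribed configurations in at most $dK$ subsystems. Its box $B$ has the prescribed configurations in those subsystems, and
$$
B_i=\{o\in X_i:\ |f_r\cdot(a_i(o)-a_i(y^r_i))|\le1,\ r=1,\ldots,d\}
$$
in the others. Trials with an empty side are ignored. The box fits the frame, and the number of trials is polynomial in $S$, $\log A$ and $|\Lambda|$.

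\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{the system (\ref{eq:system})}
\KwResult{a solution, or the answer that there is none}
$\Lambda=\{\text{an arbitrary design}\}$\;
\While{true}{
For every trial, apply Lemma \ref{lem:avoid} to its box and all the pairs $(f,y)\in F\times\Lambda$ with $d<\|f\|\le2d$\;
\lIf{all the trials fail}{\Return ``no solution''}
Let $x$ be one of the designs obtained\;
\lIf{$x$ is a solution}{\Return $x$}
Add $x$ to $\Lambda$\;
}
\caption{Search with several constraints}\label{alg:learn}
\end{algorithm}

\begin{proposition}\label{prop:learn}
Suppose that $\tau$ void boxes cover all the designs that are not solutions of (\ref{eq:system}). For fixed $d$, Algorithm \ref{alg:learn} gives a correct answer in time polynomial in $S$, $\log A$ and $\tau$.
\end{proposition}

\begin{proof}
Suppose that there is a solution $z$. Say that $f\in F$ \emph{locates} $z$ if $\dist^1_f(z,y)\le K$ for some $y\in\Lambda$. The unit vectors, multiplied by the power of two in $(1/(4A),1/(2A)]$, locate $z$ and form a frame.

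Among all $d$-tuples of vectors that locate $z$, take one with the largest absolute determinant. It is a frame, and it belongs to a trial whose box contains $z$. By Cramer's rule, every $f$ that locates $z$ has coordinates of absolute value at most $1$ in this frame, so $\|f\|\le d$. Thus $z$ satisfies the hypothesis of Lemma \ref{lem:avoid}, and this trial does not fail. So the answer ``no solution'' is never wrong.

We now bound the number of iterations. Let $x$ be added to $\Lambda$, let $C$ be one of the $\tau$ boxes containing it, and use the frame of its trial. Let $\bar a\le b$ be the mean of the mixed solution of which $x$ is a rounding. By (\ref{eq:sep}),
$$
1\le h_C\cdot(a(x)-b)\le h_C\cdot(a(x)-\bar a)\le2d\,\|h_C\| .
$$
Hence $1/(2d)\le\|h_C\|\le Z$, and the multiple $f=2^sh_C$ with $d<\|f\|\le2d$ belongs to $F$. We charge $x$ to $(C,s)$. Since $\min_C f\cdot a\ge f\cdot b$,
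\begin{equation}\label{eq:excess}
\sum_i\Bigl(f\cdot a_i(x_i)-\min_{C_i}f\cdot a_i\Bigr)\le f\cdot(a(x)-b)\le4d^2 ,
\end{equation}
and all the terms of this sum are nonnegative.

Suppose that an earlier design $y$ was charged to the same $(C,s)$. Then (\ref{eq:excess}) holds for $y$ with the same $f$, so $\sum_i|f\cdot(a_i(x_i)-a_i(y_i))|\le8d^2$. But $(f,y)$ was one of the pairs avoided by $x$, so this sum exceeds $K\eta=8d^2$. Therefore no pair $(C,s)$ is charged twice, and only $O(\tau\log A)$ designs are added.
\end{proof}

\begin{theorem}\label{thm:more}
Fix $d$. Under (A1) and (A2), an optimal design of $(RP_d)$ can be found deterministically in time polynomial in $S$, the bit length of the data, and $T^+$.
\end{theorem}

\begin{proof}
We scale the costs and the additional constraints to integers. For an optimal design $x$, the number $e^{v(x)-V}$ is a rational greater than $1$. It has polynomial bit length, because $\sum u_{ij}\le S$. So we can compute a polynomially bounded $\ell$ with $2^\ell(v(x)-V)\ge2n+2$ for all optimal $x$.

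Replace each $v_i(x_i)$ by an integer in $[2^\ell v_i(x_i)-2,\,2^\ell v_i(x_i)]$, and $V$ by an integer in $[2^\ell V,\,2^\ell V+2]$. No mixture becomes feasible, and the optimal designs remain feasible. Hence the set of optimal designs is unchanged and no bound decreases.

For an integer $\gamma$, the constraints together with $c(x)\le\gamma$ form a system (\ref{eq:system}). Take a cover of size $T^+$. If $\gamma<c^*$, all its boxes are void. If $\gamma=c^*$, those with $\lb>c^*$ are void and cover all the designs that are not solutions. So Proposition \ref{prop:learn} applies with $\tau\le T^+$ whenever $\gamma\le c^*$.

For time limits $\Theta=1,2,4,\ldots$ we bisect on $\gamma$ between $0$ and the largest cost of a design. We move up if Algorithm \ref{alg:learn} answers ``no solution'' within time $\Theta$, and down otherwise. The bisection ends at a value $\gamma$ such that $\gamma-1$ is known to have no solution. We run the algorithm at $\gamma$ for time $\Theta$, and stop if it finds a solution, which is then optimal. Once $\Theta$ exceeds the bound of Proposition \ref{prop:learn}, the bisection ends at $c^*$ and this last run succeeds.
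\end{proof}

The same proof applies to every multiple-choice knapsack problem with a fixed number of resource constraints. The degree of the polynomial grows quickly with $d$, so Theorem \ref{thm:more} is of theoretical interest only. Two of its tools are borrowed. The basis of largest determinant is the barycentric spanner of \cite{awerbuch}, and the last step of Lemma \ref{lem:avoid} is a variant of pipage rounding \cite{ageev}.

\section{Comparison of the computational effort}\label{sec:compare}
We have not implemented the algorithms, but the two walks can be compared on all instances. Let $M$ be the number of designs of cost less than $c^*$. Each of them is joined to the relaxed optimum of \cite{castro} by a test set path of no greater cost. No design on such a path is reliable or can be pruned by cost. So the walk of \cite{castro} generates all $M$ designs.

These designs are unreliable, so each one is a box with infinite bound. By (F3), the other designs are covered by at most $nM+1$ boxes on which the cost is at least $c^*$. Hence
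$$
T\le(n+1)M+1,
$$
and Algorithm \ref{alg:walk} is never more than polynomially slower than the test set walk, once the configurations are listed.

It can be exponentially faster. Let subsystem $1$ have one type, with cost $1$, reliability $1/2$ and $u_{11}=2$. Let every other subsystem have two types, with costs $10$ and $10+1/n$, bounds $u_{ij}=1$, and reliabilities at least $1-1/(10n)$. The more expensive type may be the more reliable one, as \cite{castro} recommends for test instances. Take $R_0=0.6$.

The box $x_{11}=1$ contains no reliable design. The cheapest design in the box $x_{11}=2$ has reliability at least $0.75\cdot0.9>R_0$, so it is optimal. Thus $T\le2$ and $S<3n$, and Algorithm \ref{alg:walk} computes $O(n^4)$ bounds. On the other hand, all the $2^{n-1}$ designs with one component per subsystem cost less than $c^*$, so $M\ge2^{n-1}$.

\section{Conclusion}\label{sec:conclusion}
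For a series-parallel system with multiple component choices, the existence of a small cover by discardable boxes is enough to solve the problem quickly, and there is no need to find the cover. A walk back from the Lagrangian relaxation needs a number of bounds quadratic in the size of the smallest cover. A polynomial guarantee persists under any fixed number of resource constraints.

We do not know whether the exponent $2$ in Theorem \ref{thm:walk} can be lowered, nor whether the dependence on $S$ can be replaced by a polynomial dependence on the number of component types.

\begin{thebibliography}{99}
\bibitem{ageev} A. A. Ageev, M. I. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8 (2004).
\bibitem{awerbuch} B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008).
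\bibitem{beame} P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. \emph{Proc. FOCS} (1996).
\bibitem{caserta} M. Caserta, S. Vo\ss. An exact algorithm for the reliability redundancy allocation problem. \emph{European J. Oper. Res.} 244 (2015).
\bibitem{castro} F. Castro, J. Gago, I. Hartillo, J. Puerto, J. M. Ucha. Exact cost minimization of a series-parallel system. arXiv:1203.3307 (2012).
\bibitem{cheng} H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249 (2026).
\bibitem{chern} M.-S. Chern. On the computational complexity of reliability redundancy allocation in a series system. \emph{Oper. Res. Lett.} 11 (1992).
\bibitem{dey} S. S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754 (2021).
\bibitem{djerdjour} M. Djerdjour, K. Rekab. A branch and bound algorithm for designing reliable systems at a minimum cost. \emph{Appl. Math. Comput.} 118 (2001).
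\bibitem{eh} A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.} 82 (1989).
\bibitem{glaeser} M. Gl\"aser, M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. \emph{Math. Program.} (2024), doi:10.1007/s10107-023-01968-y.
\bibitem{kolpakov} R. M. Kolpakov, M. A. Posypkin. On the best choice of a branching variable in the subset sum problem. \emph{Discrete Math. Appl.} 28 (2018).
\bibitem{pawlewicz} J. Pawlewicz. Multiple-choice knapsack with small items. arXiv:2611.15780 (2026).
\bibitem{ruan} N. Ruan, X. L. Sun. An exact algorithm for cost minimization in series reliability systems with multiple component choices. \emph{Appl. Math. Comput.} 181 (2006).
\bibitem{sinha} P. Sinha, A. A. Zoltners. The multiple-choice knapsack problem. \emph{Oper. Res.} 27 (1979).
\bibitem{tayur} S. R. Tayur, R. R. Thomas, N. R. Natraj. An algebraic geometry algorithm for scheduling in presence of setups and correlated demands. \emph{Math. Program.} 69 (1995).
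\end{thebibliography}

\end{document}
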